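# Approximate mutual fund theorems with random parameters in an incomplete market

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many mutual funds are needed in an incomplete Brownian market with random parameters, when investors may rebalance among the funds and a small error is tolerated. Let $L$ be the logarithm of terminal growth-optimal wealth. If $L$ is square integrable, we construct $k$ funds which, with the bond and the growth-optimal portfolio, approximately reproduce the law of log terminal wealth of *every* positive strategy. The error, in the bounded Lipschitz distance, is controlled by the noise sensitivity of $L$. It is at most $5\|DL\|_2\,k^{-1/4}$ when $L$ has a Malliavin derivative in the traded noise.

If the interest rate, the market price of risk and the conditional moments of $DL$ are bounded, then $k$ funds serve all investors with relative risk aversion in a fixed compact subset of $(0,\infty)$, at a cost of a fraction $O(1/k)$ of initial wealth. This rate is optimal up to a factor $\log^6k$. It is exactly optimal if marginal utility may depend, by a bounded factor, on the untraded noise. Neither upper bound involves the number of assets or of state variables.

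**Key words**– Mutual Fund Theorem; incomplete markets; random parameters; stochastic Riccati equation; reflection coupling; Malliavin calculus.

## 1 Introduction

The subject of this paper is the *Mutual Fund Theorem* in an *incomplete market* with *random parameters*. In such a market, Lim (2004) solved the mean-variance problem by means of the *stochastic Riccati equation* (SRE), and showed that two efficient portfolios generate all the others. The number two does not depend on the number of assets or on the dynamics of the parameters. We ask what survives of this conclusion for other investors.

With deterministic parameters, one risky fund serves every investor; see Merton (1971), and Khanna and Kulldorff (1999), who need no concavity. Dokuchaev (2009) treats parameters that are independent of the traded noise. Armstrong (2018) derives separation from the symmetries of certain complete markets.

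Once the parameters respond to the traded noise, exact separation is costly. Merton (1973) needs a hedging fund for each state variable, and the near-optimal funds of Dokuchaev (2011) are likewise tied to a factor structure. Schachermayer, Sîrbu and Taflin (2009) show that, under a weak completeness condition, one fund serves all utilities only if it replicates every bounded European option on the growth-optimal portfolio. In the spirit of Cass and Stiglitz (1970), they also show that a class of utilities admitting one risky fund in all Brownian markets is essentially a single power or logarithmic utility.

We show that the dependence on the number of state variables disappears if a small error is allowed. There are three results.

1. **All strategies (Theorem 3.1).** One menu of $k$ funds imitates every strategy in distribution. The error is bounded by a constant times the change in $L$ caused by resampling a fraction of order $k^{-1/2}$ of the traded noise. This is separation in the distributional sense of Ross (1978). No preferences are specified, and the parameters need not be bounded or Markovian.
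2. **Risk-averse investors (Theorem 4.1).** Under the boundedness and Malliavin assumptions (A1)-(A2), investors whose relative risk aversion lies between two positive constants lose at most $C/k$.
3. **Optimality (Theorem 5.1).** The exponent in the second result cannot be improved, even for ordinary utility functions.

For example, take a constant market price of risk of norm at most one. Let the interest rate be any function of the $m$ traded Brownian motions which is 1-Lipschitz and bounded by one. Merton's theorem asks for $m$ funds. By Theorem 4.1, $O(1/\varepsilon)$ funds achieve loss $\varepsilon$, however large $m$ is. We know of no earlier bound of this kind.

In both upper bounds, the funds are leading eigenvectors of the conditional second moment of a Malliavin derivative. This is an adapted version of the active subspaces of Constantine, Dow and Wang (2014). The market itself need not be close to one with $k$ factors. What matters is that a single investor is exposed to only one direction of the noise at each instant.

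The first proof combines a reflection coupling, as in Lindvall and Rogers (1986), with Gaussian interpolation. The second uses the auxiliary quadratic problem of Kramkov and Sîrbu (2006), which here becomes Lim's SRE with a random terminal value; see also Mostovyi (2020) on perturbations of the numéraire. One step is a portfolio representation of the type given for complete markets by Ocone and Karatzas (1991). A different decomposition for incomplete markets appears in Li, Scaillet and Shen (2020).

Section 2 formulates the problems. Sections 3, 4 and 5 prove the three results, and Section 6 concludes. One technical lemma is proved in the Appendix.

## 2 Problem formulation

### Notation

Let $(W,B)$ be the canonical Brownian motion in $\mathbb R^m\times\mathbb R^d$ on $[0,T]$, with augmented filtration $\{\mathcal F_t\}$. We write $E_t$ for conditional expectation and $\mathcal E$ for the stochastic exponential. A process is *simple* if it is bounded and, on each interval $(s_l,s_{l+1}]$ of a deterministic partition, equals a Borel function of the path up to $s_l$.

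Let $\mathbb H$ be a separable Hilbert space. A *polynomial functional* is a polynomial in finitely many increments of $W$ whose coefficients are bounded $\mathbb H$-valued functions of $B$. The Malliavin derivative $D$ is taken **with respect to $W$ only**; see Nualart (2006). Its domain $\mathbb D^{1,2}$ is the closure of the polynomial functionals, and $\|D\Xi\|_2^2=E\int_0^T\sum_j|D^j_t\Xi|^2dt$.

Let $\tilde W$ be an independent copy of $W$. The *noise sensitivity* of $\Xi\in L^2(\Omega;\mathbb H)$ is
$$\Delta_\Xi(s):=\big\|\Xi(W,B)-\Xi\big(e^{-s}W+\sqrt{1-e^{-2s}}\,\tilde W,B\big)\big\|_2 .$$
If $\Xi=\sum_n\Xi_n$ is the chaos expansion in $W$, then
$$\Delta_\Xi(s)^2=2\sum_n(1-e^{-ns})\|\Xi_n\|_2^2,\qquad \|D\Xi\|_2^2=\sum_n n\|\Xi_n\|_2^2. \tag{1}$$
Hence $\Delta_\Xi(s)\to0$ as $s\to0$, and $\Delta_\Xi(s)^2\le 2s\|D\Xi\|_2^2$.

### Market model

As in Lim (2004), there are a bond with interest rate $r$ and $m$ stocks driven by $W$. The stocks have invertible volatility $\sigma$ and market price of risk $\theta$. The parameters are predictable and $\int_0^T(|r|+|\theta|^2)dt<\infty$. A portfolio $\pi$ with $\int_0^T|\sigma^\top\pi|^2dt<\infty$ generates the wealth process
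$$dX=rX\,dt+\sigma^\top\pi\cdot(\theta\,dt+dW).$$
The growth-optimal wealth is
$$N(t)=\exp\Big\{\int_0^t\big(r+\tfrac12|\theta|^2\big)ds+\int_0^t\theta\cdot dW\Big\},\qquad L:=\log N(T).$$
Itô's formula gives
$$d(X/N)=N^{-1}(\sigma^\top\pi-X\theta)\cdot dW. \tag{2}$$
In particular, the positive wealth processes are those of the form $X=xN\,\mathcal E(\int\zeta\cdot dW)$, where $\sigma^\top\pi=X(\theta+\zeta)$.

A *menu of $k$ funds* is a family of predictable $\mathbb R^m$-valued processes $e_1,\dots,e_k$. A wealth process *uses the menu* if $\sigma^\top\pi\in\operatorname{span}(\theta,e_1,\dots,e_k)$. Thus the bond and the growth-optimal portfolio are always available, and the investor may rebalance.

### Investment problems

**Problem 1:** Separation in distribution. Find a menu such that each wealth process is close in law to one that uses the menu.

For the second problem, fix $0<a<1<b$ and $K\ge1$. Let $\mathcal U(a,b,K)$ consist of the measurable functions $U(\beta,x)$ of a path $\beta$ of $B$ and of wealth $x>0$ which are $C^2$ in $x$, vanish at $x=1$, and satisfy
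$$U'>0,\qquad a\le-\frac{xU''(\beta,x)}{U'(\beta,x)}\le b,\qquad U'(\beta,x)\le K\,U'(\tilde\beta,x)$$
for all $\beta,\tilde\beta,x$. Ordinary utility functions correspond to $K=1$. Larger $K$ allows, for instance, differing beliefs about the untraded noise.

An *investor* is a pair $(U,x)$. The investor maximizes $EU(B,X(T))$ over positive wealth processes starting from $x$. The investor's *loss* from a menu is the infimum of those $\varepsilon\ge0$ for which some positive wealth process, using the menu and starting from $e^\varepsilon x$, does at least as well as this maximum.

**Problem 2:** Separation in welfare. Find a menu for which every investor's loss is small.

The following assumptions are used only for Problem 2.

**Assumption (A1):** $|r|$ and $|\theta|$ are bounded.

**Assumption (A2):** $L\in\mathbb D^{1,2}$, and for each $q\ge2$ there is a constant $\kappa_q$ with $E_t|D_tL|^q\le\kappa_q$, $dt\times d\mathbb P$-a.e.

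Suppose, for example, that (A1) holds and that $r,\theta$ are Malliavin differentiable with $\int_t^T(|D_tr(s)|^2+|D_t\theta(s)|^2)ds\le\kappa$, in the Frobenius norm. Then
$$D_tL=\theta(t)+\int_t^T\big(D_tr+(D_t\theta)\theta\big)ds+\int_t^TD_t\theta\,dW .$$
The Burkholder–Davis–Gundy inequality gives (A2), with constants independent of $m$ and $d$. No regularity in $B$ is required.

## 3 Separation in distribution

A *rearrangement* is a measure-preserving bijection $\Phi$ of $\Omega$ which leaves $B$ unchanged, and for which $\Phi$ and $\Phi^{-1}$ are non-anticipating.

In the next theorem, $\Xi$ collects the features of the market that are to be preserved. It may contain $L$, the path of $\log N$ in $L^2(0,T)$, liabilities or benchmarks.

**Theorem 3.1** *Let $\Xi\in L^2(\Omega;\mathbb H)$ and $k\ge1$. There is a menu of $k$ funds with the following property. For every wealth process $X$ and every $\eta>0$, there are a rearrangement $\Phi$ and a wealth process $\hat X$, using the menu and with $\hat X(0)=X(0)$, such that*
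$$\mathbb P\Big(\sup_{t\le T}\Big|\frac{\hat X(t)}{N(t)}\circ\Phi-\frac{X(t)}{N(t)}\Big|>\eta\Big)\le\eta, \tag{3}$$
$$\|\Xi\circ\Phi-\Xi\|_2\le3\,\Delta_\Xi(k^{-1/2}). \tag{4}$$
*If $X>0$, one may take $\hat X>0$ and replace both ratios in (3) by their logarithms. If $X/N$ equals $x+\int\zeta\cdot dW$ or $x\,\mathcal E(\int\zeta\cdot dW)$ with $\zeta$ simple, then (3) holds with $\eta=0$.*

For positive wealth processes, define
$$\operatorname{dist}(X,\hat X):=\sup_g\big|Eg(B,\log X(T))-Eg(B,\log\hat X(T))\big|.$$
The supremum is over measurable $g$ with $|g|\le1$ that are 1-Lipschitz in the second variable.

**Corollary 3.1** *If $L\in L^2$, there is a menu of $k$ funds such that, for every positive wealth process $X$,*
$$\inf_{\hat X>0\text{ using the menu},\ \hat X(0)=X(0)}\operatorname{dist}(X,\hat X)\le3\,\Delta_L(k^{-1/2}).$$
*If $L\in\mathbb D^{1,2}$, the right side is at most $5\|DL\|_2\,k^{-1/4}$.*

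**Proof:** Take $\Xi=L$ and write $\log X(T)=L+\log(X/N)(T)$. Since $\Phi$ preserves $\mathbb P$ and $B$, the distance is at most $\|L\circ\Phi-L\|_2+3\eta$. Now use (4) and (1). ■

The theorem rests on an estimate for the effect of reflecting the noise in one adapted direction.

**Lemma 3.1** *Let $F$ be a polynomial functional and $\Gamma_{ij}(t):=E_t\langle D^i_tF,D^j_tF\rangle$. Let $w$ be predictable with $|w|\in\{0,1\}$. Put $\hat W=\int(I-2ww^\top)dW$ and $\Phi=(\hat W,B)$. Then $\Phi$ preserves $\mathbb P$, and*
$$\|F\circ\Phi-F\|_2^2\le4\,\|DF\|_2\Big(E\int_0^Tw^\top(\Gamma\circ\Phi)\,w\,dt\Big)^{1/2}.$$

**Proof:** The first assertion follows from Lévy's characterization.

Write $F=f(B;x(T))$, where $x_i(t)=W(t_i\wedge t)-W(t_{i-1}\wedge t)$ for a partition $(t_i)$ of $[0,T]$. Define $\hat x(t)$ from $\hat W$ in the same way. Let $\tilde x(t)$ be an independent copy of $x(T)-x(t)$, with expectation $\tilde E$, and set
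$$G(t,x,y):=\tilde E\big\langle f(B;x+\tilde x(t)),\,f(B;y+\tilde x(t))\big\rangle.$$
For $t\in(t_{i-1},t_i)$, the function $G$ satisfies
$$\partial_tG+\tfrac12\sum_{j=1}^m\big(\partial_{x_{ij}}+\partial_{y_{ij}}\big)^2G=0.$$

Apply Itô's formula to $G(t,x(t),\hat x(t))$, conditionally on the whole path of $B$. Both $W$ and $\hat W$ are Brownian motions, and their covariation is $(I-2ww^\top)dt$. The drift is therefore
$$-2\,\tilde E\big\langle\partial_wf(B;x(t)+\tilde x(t)),\ \partial_wf(B;\hat x(t)+\tilde x(t))\big\rangle,$$
where $\partial_w$ differentiates in the $i$th increment along $w(t)$. The stochastic integrals are martingales because $f$ is a polynomial. Since $EG(0,0,0)=\|F\|_2^2=\|F\circ\Phi\|_2^2$, we obtain
$$\|F\circ\Phi-F\|_2^2=4E\int_0^T\tilde E\big\langle\partial_wf(B;x+\tilde x),\ \partial_wf(B;\hat x+\tilde x)\big\rangle dt.$$

The variables $w(t)$, $x(t)$ and $\hat x(t)$ are $\mathcal F_t$-measurable, and the future increments of $B$ are independent of $\mathcal F_t$. So the two factors in the inner product have second moments $E[w^\top\Gamma w]$ and $E[w^\top(\Gamma\circ\Phi)w]$. The first is at most $E\operatorname{tr}\Gamma(t)$, whose time integral is $\|DF\|_2^2$. The Cauchy–Schwarz inequality completes the proof. ■

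**Proof of Theorem 3.1:** We may assume $k<m$. Put $s=k^{-1/2}$ and $\Delta=\Delta_\Xi(s)$.

*Step 1: Smoothing.* If $\Delta=0$, then $\Xi$ is a function of $B$ and (4) holds for every rearrangement. In that case take $F=0$ and omit Step 4.

Otherwise let $F_0=\sum_ne^{-ns}\Xi_n$. By (1) and the inequality $ue^{-2u}\le1-e^{-u}$, both $\|\Xi-F_0\|_2^2$ and $s\|DF_0\|_2^2$ are at most $\Delta^2/2$. By density there is a polynomial functional $F$ with
$$\|\Xi-F\|_2\le0.72\,\Delta,\qquad\sqrt s\,\|DF\|_2\le0.72\,\Delta. \tag{5}$$

*Step 2: The menu.* Let $\Gamma$ be as in Lemma 3.1. Choose a simple positive semidefinite process $\Gamma^0$ within $\epsilon$ of $\Gamma$ in $L^1(dt\times d\mathbb P)$, for the trace norm. Here $\epsilon>0$ is fixed in Step 4 and does not depend on $X$.

Let $e_1,\dots,e_m$ be a Borel choice of orthonormal eigenvectors of $\Gamma^0$, in order of decreasing eigenvalues. The menu is $e_1,\dots,e_k$. Note that
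$$v^\top\Gamma^0v\le k^{-1}\operatorname{tr}\Gamma^0\quad\text{if }|v|\le1\text{ and }v\perp e_1,\dots,e_{k-1}. \tag{6}$$

*Step 3: The rearrangement.* Let $\zeta$ be simple, and take a partition $(s_l)$ common to $\zeta$ and $\Gamma^0$. Suppose that $\hat W$ has been defined up to $s_l$. On $(s_l,s_{l+1}]$ define:

- $\hat e_i:=e_i(\hat W,B)$;
- $\zeta^\perp$, the component of $\zeta(W,B)$ orthogonal to $\hat e_1,\dots,\hat e_{k-1}$;
- $w$, the unit vector along $\zeta^\perp-|\zeta^\perp|\hat e_k$, with $w=0$ if this vector vanishes;
- $O:=I-2ww^\top$ and $d\hat W:=O\,dW$.

Then
$$w\perp\hat e_1,\dots,\hat e_{k-1},\qquad O\zeta=\zeta-\zeta^\perp+|\zeta^\perp|\hat e_k\in\operatorname{span}(\hat e_1,\dots,\hat e_k).$$

On each interval, $O$ is determined by the earlier paths of $W$, $\hat W$ and $B$, and $dW=O\,d\hat W$. By induction, $\Phi=(\hat W,B)$ has a non-anticipating inverse. So $\Phi$ is a rearrangement.

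The process $\hat\zeta:=(O\zeta)\circ\Phi^{-1}$ is simple and lies in $\operatorname{span}(e_1,\dots,e_k)$. Moreover,
$$\Big(\int\hat\zeta\cdot dW\Big)\circ\Phi=\int O\zeta\cdot O\,dW=\int\zeta\cdot dW,\qquad|\hat\zeta|\circ\Phi=|\zeta|.$$
Define $\hat X/N$ as $x+\int\hat\zeta\cdot dW$, or as $x\,\mathcal E(\int\hat\zeta\cdot dW)$. By (2), $\hat X$ uses the menu, and (3) holds with $\eta=0$.

*Step 4: The error.* By (6) and the invariance of $\mathbb P$,
$$E\int_0^Tw^\top(\Gamma\circ\Phi)w\,dt\le k^{-1}\|DF\|_2^2+2\epsilon.$$
Lemma 3.1 then gives
$$\|\Xi\circ\Phi-\Xi\|_2\le2\|\Xi-F\|_2+2\|DF\|_2^{1/2}\big(k^{-1}\|DF\|_2^2+2\epsilon\big)^{1/4}.$$
By (5), the right side is at most $2.88\,\Delta$ when $\epsilon=0$. Fix $\epsilon>0$ so that it is at most $3\Delta$. This proves (4) for all simple $\zeta$ at once.

*Step 5: General strategies.* Approximate the integrand of $X/N$ by simple processes. If $X>0$, approximate instead the integrand of its stochastic logarithm. The resulting processes converge uniformly in probability, which gives (3). ■

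**Remark 3.1** For $\Xi\in\mathbb D^{1,2}$, the bound (4) is of order $k^{-1/4}$. In the exact form of the theorem, no bound that is uniform in $m$ can be better than order $k^{-1/2}$.

To see this, take $T=1$, $r=0$, $\theta=0$, $m=2k$ and $\Xi=W(1)/\sqrt m$, so that $\|D\Xi\|_2=1$. Suppose that $\hat X^j$ uses a given menu and $\hat X^j\circ\Phi_j=W_j$. The Itô isometry gives $\sum_jE(\hat X^j(1)-W_j(1))^2\ge m-k$. Hence, for some $j$,
$$\tfrac12\le E\big(W_j(1)-W_j(1)\circ\Phi_j\big)^2\le m\,\|\Xi\circ\Phi_j-\Xi\|_2^2 .$$

## 4 Risk-averse investors and the SRE

In this section, $C$ denotes constants that depend only on $a$, $b$, $K$, $T$ and the bounds in (A1)-(A2). In particular, they do not depend on $m$ or $d$.

**Theorem 4.1** *Suppose that (A1) and (A2) hold. Let the menu consist of $k$ leading eigenvectors of*
$$\Gamma(t):=E_t\big[D_tL\,(D_tL)^\top\big].$$
*Then every investor with $U\in\mathcal U(a,b,K)$ and $x>0$ has loss at most $C/k$.*

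### Preliminaries

We use two facts from Kazamaki (1994, Chapters 2–3). Let $S$ be a continuous martingale with BMO norm at most $c$.

- Each moment of $\langle S\rangle_T$ is bounded in terms of $c$.
- $\mathcal E(S)$ is a martingale and satisfies the *reverse Hölder inequality*: $E_t[(\mathcal E(S)_T/\mathcal E(S)_t)^q]\le c'$, with $q>1$ and $c'$ depending only on $c$.

Fix an investor. The following lemma is proved in the Appendix.

**Lemma 4.1** *Under (A1) there is a unique optimal wealth process $X=NM$, where $M=x\,\mathcal E(\int\zeta\cdot dW)$. There are a constant $y>0$ and a predictable process $\nu$ such that*
$$e^LU'(B,X(T))=Y(T),\qquad Y:=y\,\mathcal E\Big(\int\nu\cdot dB\Big). \tag{7}$$
*The BMO norms of $\int\zeta\cdot dW$ and $\int\nu\cdot dB$ are at most $C$. Put $Z:=MY/(xy)$. If $|\zeta|\le C$, then $E_t(Z(T)/Z(t))^q\le C_q$ for every $q\ge1$.*

Define $dR=Z(T)\,d\mathbb P$. Then $W^R=W-\int\zeta\,dt$ and $B^R=B-\int\nu\,dt$ form an $R$-Brownian motion with the martingale representation property. Let $A\in[a,b]$ be the investor's relative risk aversion at $(B,X(T))$.

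Write $u_c(s)=(s^{1-c}-1)/(1-c)$. Integrating the bounds on risk aversion shows that $U(\beta,zs)-U(\beta,z)$ lies between $zU'(\beta,z)u_b(s)$ and $zU'(\beta,z)u_a(s)$. Hence, for every positive wealth process $\hat X$,
$$E^Ru_b\Big(\frac{\hat X(T)}{X(T)}\Big)\le\frac{EU(B,\hat X(T))-EU(B,X(T))}{xy}\le E^Ru_a\Big(\frac{\hat X(T)}{X(T)}\Big). \tag{8}$$

### The Riccati equation

Consider the SRE
$$dp=\frac{|\Lambda_1|^2}{p}\,dt+\Lambda_1\cdot dW^R+\Lambda_2\cdot dB^R,\qquad p(T)=A. \tag{9}$$
It has the form studied in Lim (2004), but its coefficients under $\mathbb P$ may be unbounded. We therefore solve it directly. The positivity argument follows Delbaen and Schachermayer (1996).

**Lemma 4.2** *Equation (9) has a solution with $a\le p\le b$ and the following properties. Put $V:=\mathcal E(-\int p^{-1}\Lambda_1\cdot dW^R)$. Then $V$ and $pV$ are square-integrable $R$-martingales, driven by $W^R$ and by $B^R$ respectively. For some $q>1$ depending only on $b/a$,*
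$$E^R_t\big(V(T)/V(t)\big)^{2q}\le C. \tag{10}$$

**Proof:** Let $V$ minimize $E^R[AV(T)^2]$ among square-integrable martingales of the form $1+\int h\cdot dW^R$. By the first-order condition, $\bar V(t):=E_t^R[AV(T)]$ is driven by $B^R$ alone. Therefore
$$V(t)\bar V(t)=E^R_t[AV(T)^2]\ge\max\{aV(t)^2,\ \bar V(t)^2/b\}.$$
So $p:=\bar V/V$ lies in $[a,b]$ before the first zero of $V$. On that interval, Itô's formula gives the dynamics (9) and $dV=-Vp^{-1}\Lambda_1\cdot dW^R$.

Since $p^2-\int|\Lambda|^2dt$ is a local submartingale, the conditional expectation of the remaining integral of $|\Lambda|^2$ is at most $b^2$. Hence $V$ never reaches zero. It also follows that $pV^2/p(0)$ is the exponential of an $R$-martingale with BMO norm at most $b/a$. The reverse Hölder inequality gives (10). ■

**Proposition 4.1** *Under (A1)-(A2), $dt\times d\mathbb P$-a.e.,*
$$\zeta(t)=\frac1{p(t)}\,E^R_t\Big[\frac{V(T)}{V(t)}\,(1-A)\,D_tL\Big]. \tag{11}$$

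In Lim's terminology, $\zeta(t)$ is the mean-variance price of the claim $(1/A-1)D_tL$ in the quadratic problem associated with (9).

**Proof:** We compare the optimizer with a slightly rotated copy of itself. For this device see Pisier (1986) and Geiss and Ylinen (2021).

*Step 1: Rotation.* Adjoin $\tilde W$ to the filtration. A superscript $\phi$ denotes evaluation at $(\cos\phi\,W+\sin\phi\,\tilde W,\,B)$. Let
$$\dot L:=\int_0^TD_tL\cdot d\tilde W(t),$$
which is a Wiener integral given $(W,B)$. By (A2), $\dot L$ has moments of all orders.

If $\mathrm{Rot}_s$ rotates $(W,\tilde W)$ by the angle $s$, then $L^\phi-L=\int_0^\phi\dot L\circ\mathrm{Rot}_s\,ds$. This is clear for polynomial functionals and extends by density. Rotations act strongly continuously on each $L^q$, $q<\infty$. Hence, as $\phi\to0$:

- $(L^\phi-L)/\phi\to\dot L$ in every $L^q$;
- $(\zeta^\phi,\nu^\phi)\to(\zeta,\nu)$ in $L^2(dt\times d\mathbb P)$;
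- $X^\phi(T)\to X(T)$ in probability.

*Step 2: An exact linear equation.* Put $z_\phi=(\cos\phi\,\zeta^\phi,\sin\phi\,\zeta^\phi)$. Let $R_\phi$ be the measure under which $(W,\tilde W,B)$ has drift $\frac12(z_\phi+z_0,\ \nu^\phi+\nu)$. Denote its density by $Z_\phi$ and its expectation by $E_\phi$. Let $I_\phi(h)$ be the integral of $h$ over $[0,T]$ against the resulting $R_\phi$-Brownian motion.

The drifts are uniformly bounded in BMO. So $Z_\phi$ is bounded in some $L^q$ with $q>1$, and $Z_\phi\to Z_0=Z(T)$ in probability.

Because the drift is the midpoint, the Itô corrections cancel:
$$f_\phi:=\log\frac{M^\phi(T)}{M(T)}=I_\phi(z_\phi-z_0,\,0),\qquad g_\phi:=\log\frac{Y^\phi(T)}{Y(T)}=I_\phi(0,\,\nu^\phi-\nu).$$
These are orthogonal elements of $L^2(R_\phi)$. Taking logarithms in (7) gives
$$\gamma_\phi f_\phi+g_\phi=(1-\gamma_\phi)(L^\phi-L). \tag{12}$$
Here $\gamma_\phi\in[a,b]$ is the average risk aversion between $\log X(T)$ and $\log X^\phi(T)$, so $\gamma_\phi\to A$ in probability. Multiplying (12) by $f_\phi$ and taking expectations gives
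$$E_\phi f_\phi^2\le(b/a)^2E_\phi(L^\phi-L)^2\le C\phi^2.$$

*Step 3: The limit.* Along a sequence $\phi\to0$, the variables $\sqrt{Z_\phi}\,f_\phi/\phi$ converge weakly in $L^2(\mathbb P)$ to $\sqrt{Z_0}\,\dot f$, for some $\dot f\in L^2(R_0)$.

For bounded predictable $h=(h_1,h_2,h_3)$, the variables $I_\phi(h)$ converge in probability and are bounded in every $L^q(\mathbb P)$. Hence $\sqrt{Z_\phi}\,I_\phi(h)$ converges strongly in $L^2(\mathbb P)$. So does $\sqrt{Z_\phi}\,(L^\phi-L)/\phi$.

Multiply (12) by $I_\phi(h_1,h_2,0)/\phi$, which is orthogonal to $g_\phi$, and take expectations. In the limit,
$$E_0\big[A\dot f\,I_0(h_1,h_2,0)\big]=E_0\big[(1-A)\dot L\,I_0(h_1,h_2,0)\big]. \tag{13}$$
Also $E_\phi[f_\phi I_\phi(0,h_2,h_3)]=\sin\phi\,E_\phi\int_0^Th_2\cdot\zeta^\phi dt$. Dividing by $\phi$ and passing to the limit gives
$$E_0\big[\dot f\,I_0(0,h_2,h_3)\big]=E_0\int_0^Th_2\cdot\zeta\,dt. \tag{14}$$
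By density, (13) and (14) hold for all predictable $h\in L^2(dt\times dR_0)$.

*Step 4: The test variable.* Let $v$ be bounded and predictable for the filtration of $(W,B)$, and put $J=\int v\cdot d\tilde W$. Given $(W,B)$, the process $J$ is Gaussian with bounded variance. So the martingales
$$VJ=\int J\,dV+\int Vv\cdot d\tilde W,\qquad pVJ=\int J\,d(pV)+\int pVv\cdot d\tilde W$$
are square integrable under $R_0$. By Lemma 4.2, the first is a valid test variable in (13), and the second in (14). Since $p(T)=A$, the two left sides coincide. Therefore
$$E^R\int_0^TpV\,v\cdot\zeta\,dt=E_0\big[(1-A)V(T)\dot LJ(T)\big]=E^R\Big[(1-A)V(T)\int_0^Tv\cdot D_tL\,dt\Big].$$
As $v$ is arbitrary, (11) follows. ■

**Proof of Theorem 4.1:** By (11), (10), the reverse Hölder inequality for $Z$, and (A2),
$$|\zeta(t)|^2\le C\,E^R_t|D_tL|^2\le C.$$
By Lemma 4.1, all conditional moments of $Z(T)/Z(t)$ are therefore bounded.

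Rewrite (11) under $\mathbb P$ as $\zeta(t)=E_t[\Psi_tD_tL]$, where
$$\Psi_t:=\frac{Z(T)}{Z(t)}\,\frac{V(T)}{V(t)}\,\frac{1-A}{p(t)}.$$
The exponent in (10) exceeds two, so Hölder's inequality gives
$$E_t\Psi_t^2\le C\,E_t^R\Big[\frac{Z(T)}{Z(t)}\Big(\frac{V(T)}{V(t)}\Big)^2\Big]\le C.$$
Consequently
$$(v\cdot\zeta(t))^2\le C\,v^\top\Gamma(t)v\qquad\text{for all }v\in\mathbb R^m. \tag{15}$$
Thus the demands of all investors lie in one ellipsoid.

Let $Q$ project onto the orthogonal complement of the $k$ leading eigenvectors. The remaining eigenvalues are at most $\operatorname{tr}\Gamma/k\le\kappa_2/k$. Taking $v=Q\zeta$ in (15) gives $\int_0^T|Q\zeta|^2dt\le\delta$, where $\delta:=C/k$.

The process $\hat X=e^\varepsilon xN\,\mathcal E(\int(\zeta-Q\zeta)\cdot dW)$ uses the menu, and
$$\hat X/X=e^\varepsilon\,\mathcal E\Big(-\int Q\zeta\cdot dW^R\Big).$$
Hence $E^R(\hat X(T)/X(T))^{1-b}\le\exp\{(b-1)(b\delta/2-\varepsilon)\}$. For $\varepsilon=b\delta/2$, the left side of (8) is nonnegative. ■

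## 5 Lower bounds

In this section $c$ and $C$ denote positive absolute constants.

**Theorem 5.1** *For every $k\ge2$ there are two markets, each with $T=5$, $d=1$, $\theta=0$, $|r|\le1$ and $|D_tL|\le4$, with the following properties.*

1. *In the first, every menu of $k$ funds leaves some investor in $\mathcal U(\frac12,\frac32,2)$ with loss at least $c/k$.*
2. *In the second, every menu of $k$ funds leaves some investor in $\mathcal U(\frac12,\frac32,1)$ with loss at least $c/(k\log^6k)$.*

Let $m=2^n$, and index both assets and investors by $\{0,1\}^n$. Let $H_{ij}=(-1)^{i\cdot j}$ be the Hadamard matrix, with rows $H_i$. All investors have initial wealth one.

Take $\sigma=I$, $\theta=0$ and $r(t)=L\,1_{(4,5]}(t)$, where $L$ is an $\mathcal F_4$-measurable variable chosen below. Put $h_j=\tanh W_j(1)$. Let $J$ be a function of $B(2)-B(1)$ that is uniform on $\{0,1\}^n$.

**Lemma 5.1** *Let $0<\delta\le1$. Let $F_{ij}$ be $C^1$ functions with*
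$$\tfrac12\le F_{ij}\le\tfrac32,\qquad|F_{ij}'|\le\tfrac12F_{ij},\qquad H_{ij}F'_{ij}(w)\ge\tfrac1{20}\ \text{ for }|w|\le3\delta. \tag{16}$$
*Define $z_i=z_i(h)$ and a constant $y_i$ by*
$$\frac1m\sum_jF_{ij}(z_i+\delta h_j)=y_ie^{z_i},\qquad Ee^{z_i}=1. \tag{17}$$
*Suppose that each investor $i$ has $U_i\in\mathcal U(\frac12,\frac32,2)$, $\frac12\le xU_i'\le\frac32$, and optimal relative wealth $M^i(1)=e^{z_i}$. If $m\ge Ck$, then every menu of $k$ funds leaves some investor with loss at least $c\delta^2/m$.*

**Proof:** Each function $e^{-w}F_{ij}(w)$ decreases strictly from $\infty$ to $0$, so (17) has a unique solution. Differentiating it gives
$$\frac{\partial z_i}{\partial h_j}=\frac{\delta F'_{ij}}{\sum_l(F_{il}-F'_{il})}.$$
Thus $\sum_j|\partial z_i/\partial h_j|\le\delta$. Together with $Ee^{z_i}=1$, this gives $|z_i|\le2\delta$. By (16),
$$c\delta/m\le H_{ij}\,\partial z_i/\partial h_j\le C\delta/m.$$
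The Clark–Ocone formula for $e^{z_i}$ now shows that, for $t\le1$,
$$|\zeta^i_j(t)|\le C\delta/m,\qquad E[H_{ij}\zeta_j^i(t)]\ge c\delta/m.$$

Let $P$ project onto the span of the menu, and let $Q=I-P$. We have $\sum_i|PH_i|^2\le km$ and $\sum_i|H_i|^2=m^2$. Hence
$$c\delta m\le E\sum_i\zeta^i\cdot H_i\le C\delta\sqrt{km}+m\,E\Big(\sum_i|Q\zeta^i|^2\Big)^{1/2}.$$
If $m/k$ is large enough, then $E\sum_i|Q\zeta^i|^2\ge c\delta^2$. So for some $i$, the variable $q:=\int_0^1|Q\zeta^i|^2dt$ satisfies $Eq\ge c\delta^2/m$ and $q\le1$.

Suppose that $\hat X$ uses the menu, starts from $e^\varepsilon$, and is at least as good for investor $i$ as the optimum $X$. Then
$$\xi:=e^{-\varepsilon}\hat X(T)/X(T)=\mathcal E\Big(\int\alpha\cdot dW^R\Big)_T\quad\text{with }|\alpha|\ge|Q\zeta^i|.$$
By (8) with $a=\frac12$, we have $E^R\sqrt\xi\ge e^{-\varepsilon/2}$. The supermartingale property gives $E^R\xi\le1$ and $E^R[\sqrt\xi\,e^{q/8}]\le1$. Therefore
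$$E^R(\sqrt\xi-1)^2\le\varepsilon,\qquad E^R[q\sqrt\xi]\le4\varepsilon.$$
Since $q\le2q\sqrt\xi+4(\sqrt\xi-1)^2$, we get $E^Rq\le12\varepsilon$. Finally $dR/d\mathbb P\ge\frac13$, so $\varepsilon\ge c\delta^2/m$. ■

**Proof of Theorem 5.1:** Take the smallest $m=2^n$ allowed by Lemma 5.1.

We identify optimizers as follows. Let $M$ be a bounded positive martingale driven by $W$, with $M(0)=1$. Suppose that $Y(T):=e^LU'(B,e^LM(T))$ is bounded and equals a constant plus a martingale integral against $B$. Then $M$ is optimal, by concavity.

*Part 1.* Let $\delta=\frac1{10}$ and $L=\delta h_J$. Define
$$F_{ij}(w)=1+\tfrac14H_{ij}\sin w,\qquad xU_i'(B,x)=F_{iJ}(\log x).$$
Then (16) holds and $U_i\in\mathcal U(\frac12,\frac32,2)$.

For $M(T)=e^{z_i}$, the variable $Y(T)$ is a function of $W(1)$ and $J$, and $E_1Y(T)=y_i$ by (17). So $M$ is optimal, and Lemma 5.1 gives a loss of at least $c/k$.

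*Part 2.* Utilities may no longer depend on $J$. Instead, the investor's own wealth will encode the integer $i\cdot J$, and the utility function will respond to its parity.

*The market.* For a small absolute constant $c_0$, put
$$\rho=\frac{c_0}n,\qquad\tau=\frac\rho n,\qquad\lambda=c_0\tau,\qquad\omega=\frac\lambda{8n},\qquad\delta=c_0\omega.$$
Let $G$ be the increment of one fixed coordinate of $W$ over $[2,3]$. Let $I$ be a function of $B(4)-B(3)$ that is uniform on $\{1,\dots,n\}$, and let $J_I$ be the $I$th digit of $J$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Define
$$L=\delta h_J+\chi(G/\rho)\,\tau\,(1+I\,J_I).$$
Then $|L|\le1$ and $|D_tL|\le4$.

*The investors.* Fix smooth functions $\varphi$ and $\psi$ such that:

- $0\le\varphi\le1$, $\varphi=1$ on $[-\frac14,\frac14]$, and $\varphi$ is supported in $(-\frac12,\frac12)$;
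- $\psi(u)=u/8$ on $[-\frac12,\frac12]$, $|\psi|\le\frac18$, $|\psi'|\le\frac14$, and $\psi$ is supported in $(-1,1)$.

Put $v_s=-\log(1+\lambda s/(2n))$ for $s=0,\dots,n$. Define $xU_i'(x)=f_i(\log x)$, where
$$f_i(u)=1+\lambda\sum_{l=1}^ni_l\,\varphi\Big(\frac u\tau-1-l\Big)+\omega\sum_{s=0}^n(-1)^s\,\psi\Big(\frac{u-v_s}\omega\Big).$$
For small $c_0$ the summands have disjoint supports, $|f_i-1|\le\lambda$ and $|f_i'|\le\frac14$. Hence $U_i\in\mathcal U(\frac12,\frac32,1)$.

*The optimizer.* For given $i$ and $j$, put
$$\bar f(u,g)=\frac1n\sum_{l=1}^nf_i\big(u+\chi(g/\rho)\,\tau\,(1+l\,j_l)\big),\qquad\bar A=1-\frac{\partial_u\bar f}{\bar f}\in[\tfrac12,\tfrac32].$$
By monotonicity and the implicit function theorem, there are unique $C^1$ functions $u=u_{ij}(w,g)$ and $F=F_{ij}(w)$ with
$$\bar f(u,g)=F\,e^{u-w},\qquad Ee^{u(w,G)}=e^w. \tag{18}$$
Taking expectations gives $F=E\bar f(u,G)$. Differentiating in $w$ gives
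$$\big(1-F'/F\big)^{-1}=E\big[e^{u-w}/\bar A\big]. \tag{19}$$
So the first two conditions in (16) hold.

Define $z_i$ by (17). With $w=z_i+\delta h_J$, let
$$M(T)=\exp\{z_i+u_{iJ}(w,G)-w\}.$$
By (18), $E_2M(T)=e^{z_i}$. So $M$ moves only on $[0,1]$ and $[2,3]$, where it is driven by $W$. Also
$$E_3Y(T)=e^{-z_i}F_{iJ}(z_i+\delta h_J),\qquad E_1Y(T)=y_i.$$
So $Y$ moves only on $[1,2]$ and $[3,4]$, where it is driven by $B$. Thus $M$ is optimal and $M(1)=e^{z_i}$.

*The sign condition.* Let $|w|\le3\delta$ and $s=i\cdot j$. By (18), $|u-w|\le3\lambda$, so $|u|\le\tau/4$. There are three cases.

- If $G\ge\rho$, then $\bar f=1+\lambda s/n$ and $\bar A=1$.
- If $G\le0$, then $u$ equals a constant $u_0$, $\bar f=f_i(u_0)$, and $|f_i(u_0)-1|\le\omega/8$.
- The remaining event has probability at most $\rho$, and $|\bar f-1|\le\lambda$ on it.

Since $\rho\lambda=8c_0\omega$, it follows that
$$F=1+\frac{\lambda s}{2n}+\frac{f_i(u_0)-1}2+O(c_0\omega).$$
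By (18), $u_0=w+\log f_i(u_0)-\log F$. Hence
$$|u_0-v_s|\le\tfrac3{16}\omega+O(c_0\omega)\le\tfrac12\omega,$$
and so $f_i'(u_0)=(-1)^s/8=H_{ij}/8$. Now (19) gives
$$\big(1-F'/F\big)^{-1}=\tfrac12+\tfrac12\big(1-H_{ij}/8\big)^{-1}+O(c_0).$$
Thus $F'=\frac1{15}+O(c_0)$ if $H_{ij}=1$, and $F'=-\frac1{17}+O(c_0)$ if $H_{ij}=-1$. This proves (16) for small $c_0$.

Since $\delta=c_0^3/(8n^3)$ and $n\le C\log k$, Lemma 5.1 gives a loss of at least $c/(k\log^6k)$. ■

## 6 Conclusion

With random parameters, exact separation for general investors calls for a fund per state variable. We have shown that approximate separation is controlled instead by the sensitivity of one random variable, the logarithm of growth-optimal wealth, to the traded noise. Given a bound on its Malliavin derivative, polynomially many rebalanced funds imitate the terminal law of every positive strategy, in any dimension. Under (A1)-(A2), order $1/\varepsilon$ funds suffice for loss $\varepsilon$ over $\mathcal U(a,b,K)$, and this order is necessary in general.

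Two questions remain open. The best exponent in Theorem 3.1 for differentiable $\Xi$ lies between $\frac14$ and $\frac12$, and we have not determined it. We also do not know whether polynomially many funds suffice, uniformly in the dimension, under (A1) alone.

## Appendix

**Proof of Lemma 4.1:** *Existence.* We use Mostovyi (2015, Theorem 2.3 and Example 2.7). That theorem concerns a market with an equivalent martingale deflator, and a random utility which is increasing, strictly concave and $C^1$ and satisfies the Inada conditions. It assumes that the primal value exceeds $-\infty$ and the dual value is less than $+\infty$. It concludes that there is a unique optimizer, and that marginal utility at the optimum lies in the dual domain and satisfies the budget constraint with equality.

By (2), we may apply it to the price process $W$ and the utility $z\mapsto U(B,e^Lz)$. The finiteness conditions hold because $|U(\beta,z)|$ is bounded by a multiple of $z^{1-a}+z^{1-b}$, $U(\beta,z)\le0$ for $z\le1$, and $L$ has all exponential moments.

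We obtain an optimizer $M$, which is positive by the Inada condition. With $Y(T):=e^LU'(B,e^LM(T))$, it satisfies
$$E[M^*(T)Y(T)]\le E[M(T)Y(T)]=:xy<\infty$$
for every positive local martingale $M^*$ driven by $W$ and starting from $x$.

Define $R$ by the density $M(T)Y(T)/(xy)$, and write its density process as $\mathcal E(\int\zeta^*\cdot dW+\int\nu\cdot dB)$. Take $M^*=x\,\mathcal E(\int\zeta^*\cdot dW)$. The inequality above says that $E^R[M^*(T)/M(T)]\le1$. On the other hand, $M/M^*$ is a positive local $R$-martingale, so $E^R[M(T)/M^*(T)]\le1$.

Since $s+1/s>2$ for $s\ne1$, we get $M(T)=M^*(T)$. The $R$-supermartingale $M/M^*$ then starts and ends at one, so $M=M^*$. This proves (7).

*Estimates.* Related bounds appear in Kramkov and Weston (2016). Fix a stopping time $\tau$ and put
$$\mu=\frac{M(T)}{M(\tau)},\qquad\upsilon=\frac{Y(T)}{Y(\tau)},\qquad\ell=\log K+b\,\Big|\log\frac{N(T)}{N(\tau)}\Big|.$$
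Then $E_\tau\mu\le1$, $E_\tau\upsilon\le1$ and $E_\tau[\mu\upsilon]=1$. By (A1), all conditional exponential moments of $\ell$ are bounded.

Let $c_\tau=N(\tau)U'(0,X(\tau))/Y(\tau)$, where $0$ denotes the zero path. By (7), for some random $\gamma\in[a,b]$,
$$|\log\upsilon+\gamma\log\mu-\log c_\tau|\le\ell. \tag{20}$$

First, (20) gives $\log c_\tau\le\upsilon+b\mu+\ell$. Taking $E_\tau$ shows that $c_\tau\le C$.

Next, considering $\mu\le\frac12$ and $\mu>\frac12$ separately gives
$$\mu\upsilon\le\tfrac12\upsilon+2^bc_\tau e^\ell\mu^{1-a}.$$
By Hölder's inequality, $\frac12\le2^bc_\tau(E_\tau e^{\ell/a})^a$. Hence $|\log c_\tau|\le C$.

Now (20) yields
$$\log^-\upsilon\le b\mu+\ell+C,\qquad a\log^-\mu\le\upsilon+\ell+C.$$
Localization, the supermartingale property and Jensen's inequality give
$$\tfrac12E_\tau\int_\tau^T\big(|\zeta|^2+|\nu|^2\big)dt\le E_\tau\log^-\mu+E_\tau\log^-\upsilon\le C.$$
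This is the BMO bound.

Finally, if $|\zeta|\le C$, then $\mu$ has bounded conditional moments of every real order. By (20), $\mu\upsilon\le Ce^\ell(\mu^{1-a}+\mu^{1-b})$, and the last assertion follows. ■

## References

- Armstrong, J. (2018). Classifying financial markets up to isomorphism. arXiv:1810.03546.
- Cass, D. and Stiglitz, J.E. (1970). The structure of investor preferences and asset returns, and separability in portfolio allocation. *J. Econ. Theory* **2**, 122–160.
- Constantine, P.G., Dow, E. and Wang, Q. (2014). Active subspace methods in theory and practice. *SIAM J. Sci. Comput.* **36**, A1500–A1524.
- Delbaen, F. and Schachermayer, W. (1996). The variance-optimal martingale measure for continuous processes. *Bernoulli* **2**, 81–105.
- Dokuchaev, N. (2009). Mutual Fund Theorem for continuous time markets with random coefficients. arXiv:0911.3194.
- Dokuchaev, N. (2011). The structure of optimal portfolio strategies for continuous time markets. arXiv:1105.1488.
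- Geiss, S. and Ylinen, J. (2021). Decoupling on the Wiener space, related Besov spaces, and applications to BSDEs. *Mem. Amer. Math. Soc.* **272**.
- Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Lecture Notes in Math. 1579, Springer.
- Khanna, A. and Kulldorff, M. (1999). A generalization of the mutual fund theorem. *Finance Stoch.* **3**, 167–185.
- Kramkov, D. and Sîrbu, M. (2006). On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. *Ann. Appl. Probab.* **16**, 1352–1384.
- Kramkov, D. and Weston, K. (2016). Muckenhoupt's $(A_p)$ condition and the existence of the optimal martingale measure. *Stoch. Proc. Appl.* **126**, 2615–2633.
- Li, C., Scaillet, O. and Shen, Y. (2020). Wealth effect on portfolio allocation in incomplete markets. arXiv:2004.10096.
- Lim, A.E.B. (2004). Quadratic hedging and mean-variance portfolio selection with random parameters in an incomplete market. *Math. Oper. Res.* **29**, 132–161.
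- Lindvall, T. and Rogers, L.C.G. (1986). Coupling of multidimensional diffusions by reflection. *Ann. Probab.* **14**, 860–872.
- Merton, R.C. (1971). Optimum consumption and portfolio rules in a continuous-time model. *J. Econ. Theory* **3**, 373–413.
- Merton, R.C. (1973). An intertemporal capital asset pricing model. *Econometrica* **41**, 867–887.
- Mostovyi, O. (2015). Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption. *Finance Stoch.* **19**, 135–159. Numbering as in arXiv:1107.5852.
- Mostovyi, O. (2020). Asymptotic analysis of the expected utility maximization problem with respect to perturbations of the numéraire. *Stoch. Proc. Appl.* **130**, 4444–4469.
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
- Ocone, D. and Karatzas, I. (1991). A generalized Clark representation formula, with application to optimal portfolios. *Stoch. Stoch. Rep.* **34**, 187–220.
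- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 167–241.
- Ross, S.A. (1978). Mutual fund separation in financial theory: the separating distributions. *J. Econ. Theory* **17**, 254–286.
- Schachermayer, W., Sîrbu, M. and Taflin, E. (2009). In which financial markets do mutual fund theorems hold true? *Finance Stoch.* **13**, 49–77.
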